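# A sharp threshold for spurious minimizers of the Huber approximation in noiseless Gaussian phase retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber continuation for the non-linear $\ell_1$ problem needs an initial smoothing parameter $\mu$. We determine how large $\mu$ must be to remove all non-global local minimizers in real, noiseless phase retrieval with $m$ Gaussian measurements of a unit vector in $\mathbb R^n$. For large $n$ and $m/n$, the threshold is asymptotically
$$\gamma^*\,\frac nm\log^2\frac mn,\qquad \gamma^*=0.1353\ldots,$$
where $\gamma^*$ is explicit. Above the threshold, and up to an absolute constant $\mu_0$, there is with high probability no spurious minimizer. Below it, for $m\le e^n$, there are with high probability exponentially many, and we find the exact exponent of the number of well separated ones.

*Keywords:* Non-differentiable optimization; Smoothing algorithms; Huber M-estimator; Phase retrieval; Spurious local minimizers

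## 1. Introduction

This paper concerns the local minimizers of smooth approximations to the non-linear $\ell_1$ function
$$f(x)=\sum_{i=1}^m|c_i(x)|,\qquad x\in\mathbb R^n .$$
Tishler and Zang (1982), Yang (1995), and Pınar and Hartmann (2006) replace the absolute value by Huber's function with a parameter $\mu$, which they drive to zero. Pınar and Hartmann prove fast local convergence, and name the choice of the initial $\mu$ as a subject for further research.

For linear residuals this choice affects only the amount of work. For non-linear residuals it also determines which local minimizers the first subproblem has. One would like to know the smallest amount of smoothing that leaves only the global ones. We answer this question for a standard non-linear $\ell_1$ model, phase retrieval with Gaussian measurements. Earlier work on this model falls into four groups:

1. *Local methods.* Duchi and Ruan (2019) and Davis et al. (2020) prove fast convergence on $f$ from a good starting point.
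2. *The unsmoothed function.* Davis et al. (2020) show that the remaining stationary points of $f$ cluster near the origin and near a sphere of codimension two. Wang et al. (2026) show that the expectation of $f$ has no spurious minimizers, and that this property does not transfer to $f$ itself.
3. *Smooth losses.* Sun et al. (2018) exclude spurious minimizers for least squares in the complex model. Zheng and Xue (2024), the work closest to ours, exclude them for convolution smoothings of $f$ when the sample is large enough. These are sufficient conditions.
4. *Counting formulas.* Maillard et al. (2020, 2026) and Asgari et al. (2025) use the Kac–Rice formula to estimate expected numbers of critical points of smooth empirical risks. This gives upper bounds on the typical number.

To our knowledge, not even the order of the necessary amount of smoothing was known. The present result differs from those above as follows:

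- It locates the threshold in $\mu$ from both sides, including the constant.
- Below the threshold it gives the typical number of separated spurious minimizers to leading exponential order. The lower bound holds with high probability, not only in expectation.
- It identifies the cause. Near the threshold, spurious minimizers are held in place by about $n/2$ extreme measurements that are fitted almost exactly.

The proofs borrow three ideas. The conditional Gaussian law of the gradient is basic to the Kac–Rice papers above. Amplifying a second moment bound by concentration goes back to Frieze (1990). Our exchange argument is a form of planting, as in Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2022).

Section 2 states the result. Sections 3 and 4 prove the upper and lower bounds.

## 2. The Huber approximation and its threshold

For $\mu>0$ let
$$\Phi(x)=\sum_{i=1}^m\phi_\mu(c_i(x)),\qquad 
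\phi_\mu(c)=\begin{cases}c^2/(2\mu),&|c|\le\mu,\\ |c|-\mu/2,&|c|>\mu.\end{cases}$$
We assume the following throughout.

**A1** $c_i(x)=c(x,a_i)$, where $c(x,a)=(a\cdot x)^2-(a\cdot\bar x)^2$, the vector $\bar x$ has norm one, and the *rows* $a_i$ are independent $N(0,I_n)$ vectors.

The points $\pm\bar x$ are global minimizers. Any other local minimizer of $\Phi$ is called *spurious*. Let $N(\mu)$ be the largest number of spurious minimizers with mutual distances at least $n/m$. Put
$$\alpha=m/n,\qquad L=\log\alpha,\qquad \mu=\gamma L^2/\alpha .$$
Let $\kappa=0.4416\ldots$ solve $\arctan\kappa+\kappa/(1+\kappa^2)=\pi/4$, and let
$$\gamma^*=\pi\kappa^3/2 .$$

**Theorem 1.** *There is an absolute constant $\mu_0>0$ with the following property. For every $\varepsilon>0$ there are $n_0,\alpha_0$ such that, under A1, the following hold for $n\ge n_0$ and $\alpha\ge\alpha_0$.*

(a) *With probability at least $1-2/n$, simultaneously for all $\mu\in[(\gamma^*+\varepsilon)L^2/\alpha,\ \mu_0]$, every stationary point $x\ne\pm\bar x$ of $\Phi$ satisfies*
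$$\limsup_{s\to0}\ s^{-2}\big(\Phi(x+s\bar x)-\Phi(x)\big)<0 .$$
*In particular, there is no spurious minimizer.*

(b) *If $m\le e^n$, then for each $\gamma\in(0,\gamma^*-\varepsilon]$, with probability at least $1-2/n$,*
$$\left|\frac{\log N(\mu)}{n\log(m/n)}-\frac12\Big(1-\frac{\gamma}{\gamma^*}\Big)\right|\le\varepsilon .$$

**Remark 1.** If the initial parameter of a continuation method lies in the interval of (a), every local minimizer of the first subproblem solves the $\ell_1$ problem globally. By (b), the lower endpoint cannot be improved asymptotically.

**Remark 2.** The constant has the following informal explanation. About $\alpha^{n/2}$ separated, nearly stationary points lie near a sphere on which the expected function has negative curvature along $\bar x$. A row with $|c_i|\le\mu$ adds curvature proportional to $(a_i\cdot\bar x)^4/\mu$. The most effective rows that are available in quantity have $(a_i\cdot\bar x)^2\approx 2\kappa^2L/(1+\kappa^2)$. It takes $\gamma n/(2\gamma^*)$ of them to cancel the negative curvature, and fitting each one reduces the count by a factor $\alpha$.

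**Remark 3.** The theorem is asymptotic, and our error terms decay slowly in $\alpha$. It does not cover noisy data, and (b) does not assert that a particular algorithm converges to a spurious minimizer.

We now fix notation. Let $\psi=\phi_\mu'$ and
$$M(x)=\sum_i\psi(c_i(x))a_ia_i^{\mathrm T},\qquad G(x)=M(x)x=\tfrac12\nabla\Phi(x).$$
Let $B(c,\Delta)=\phi_\mu(c+\Delta)-\phi_\mu(c)-\psi(c)\Delta$. With $\Delta_i=2(a_i\cdot x)(a_i\cdot d)+(a_i\cdot d)^2$ we have the identity
$$\Phi(x+d)-\Phi(x)=2G(x)\cdot d+d^{\mathrm T}M(x)d+\sum_iB(c_i(x),\Delta_i).\tag{1}$$
The function $B$ is 2-Lipschitz in $\Delta$ and vanishes for $|c|\ge\mu+|\Delta|$. It satisfies
$$0\le B\le\min\{2|\Delta|,\Delta^2/(2\mu)\},\qquad\int_{\mathbb R}B(c,\Delta)\,dc=\Delta^2 .\tag{2}$$
The integral follows from $\int(\psi(c+s)-\psi(c))\,dc=2s$.

Let $\mathbb S$ be the unit sphere of $\bar x^\perp$, with uniform probability measure $\sigma$. Given $z\in\mathbb S$, write
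$$a=y\bar x+uz+w,\qquad d=d_1\bar x+d_2z+d_\perp,$$
with $w,d_\perp$ orthogonal to $\bar x$ and $z$. The standard normal density is $\mathsf n$. Put
$$p=1+\kappa^2,\qquad b=\kappa^2/p,\qquad h=8\kappa/(\pi p^2)=4b^2/\gamma^* .$$
Positive constants $C,c$ may change from line to line.

Let $\bar M(x)=\mathbb E\,\mathrm{sgn}(c(x,a))aa^{\mathrm T}$. Davis et al. (2020) prove that the stationary points of $\mathbb E|c(x,a)|$ are $0$, $\pm\bar x$ and the sphere $\kappa\mathbb S$. Thus, apart from $\pm\bar x$, the vector $\bar M(x)x$ vanishes exactly on $\{0\}\cup\kappa\mathbb S$. Polar coordinates in $(y,u)$ give
$$d^{\mathrm T}\bar M(\kappa z)d=-\frac{8\kappa}{\pi p}d_1^2-\frac{4\kappa}{\pi p}|d_\perp|^2 .\tag{3}$$
By Hölder's inequality,
$$\|\mathbb E\,\psi(c(x,a))aa^{\mathrm T}-\bar M(x)\|\le C\,\mathbb P(|c(x,a)|\le\mu)^{3/4}.\tag{4}$$
For $x$ within $0.1$ of $\kappa\mathbb S$ we have $\mathbb P(|c|\le s\mid y)\le Cs/|y|$. Hence
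$$\mathbb P(|c(x,a)|\le s)\le Cs\log(1/s),\qquad s\le 1/2.\tag{5}$$

We use standard concentration inequalities (Boucheron et al., 2013; Vershynin, 2018) and two uniform estimates. Consider $k\ge n$ independent, identically distributed rows whose one-dimensional marginals have bounded sub-Gaussian norm. Let $A_J$ be the matrix of the rows in $J$, and let $t\ge n$. Each of the following holds with probability at least $1-e^{-t}$.

**F1** $\|A_J\|^2\le C(|J|\log(ek/|J|)+t)$ for all non-empty $J$.

**F2** Take a class of sets defined by a bounded number of polynomial inequalities of bounded degree in $O(n)$ parameters. For every set $E$ in the class, the number $\#E$ of rows in $E$ satisfies
$$|\#E-k\mathbb P(E)|\le C\sqrt{kt},\qquad \#E\le2k\mathbb P(E)+C(t+n\log(ek/n)).$$

F1 is a union bound over $J$ and a net of the sphere. F2 consists of the uniform and relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005), since such classes have dimension $O(n)$ (Goldberg and Jerrum, 1995).

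**Lemma 1.** *For $k\ge n$ Gaussian rows, with probability at least $1-Ce^{-n}$,*
$$\sup_{x,\mu}\|M(x)-\mathbb EM(x)\|\le C\sqrt{kn}\,\log^2(ek/n).$$

**Proof.** Let $\Lambda=4\log(ek/n)$ and let $v$ be a unit vector. The function $\psi(c)$ is the average of $\mathrm{sgn}(c-s)$ over $|s|\le\mu$. Also $\min\{(a\cdot v)^2,\Lambda\}=\int_0^\Lambda\mathbf 1\{(a\cdot v)^2>s\}\,ds$. So F2 bounds the deviation of the truncated quadratic form by $C\Lambda\sqrt{kn}$. By F2, at most $Cn\Lambda$ rows are truncated, and by F1 they contribute at most $Cn\Lambda^2$. Truncation changes the expectation by at most $Cn$. □

Let $\mathcal G$ be the event that Lemma 1, F1 and F2 hold for all $m$ rows with $t=n$, for the finitely many classes used below. Then $\mathbb P(\mathcal G)\ge1-Ce^{-n}$.

## 3. Absence of spurious minimizers and the upper bound

Fix $\varepsilon$ and a small $\xi>0$. In this section $o(1)$ denotes a quantity that can be made arbitrarily small by taking first $\xi$ small, and then $n_0$, $\alpha_0$ and $1/\mu_0$ large. The dependence of $\mu_0$ on $\varepsilon$ is removed at the end.

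Let $W(x)=\{i:|c_i(x)|\le\mu\}$. By (1) and (2), at a stationary point the upper limit in Theorem 1(a) is at most
$$H(x)=\bar x^{\mathrm T}M(x)\bar x+\frac2\mu\sum_{i\in W(x)}(a_i\cdot x)^2y_i^2 .$$
Clearly $H(0)<0$. Call $x$ a *candidate* if it is stationary, $x\neq\pm\bar x$, and $H(x)\ge0$. Every spurious minimizer is a candidate.

**Lemma 2.** *On $\mathcal G$, for all $\mu\le\mu_0$, every candidate lies within $\xi$ of $\kappa\mathbb S$ and satisfies*
$$\sum_{i\in W(x)}y_i^4\ge\Big(\frac{4\kappa}{\pi p}-o(1)\Big)m\mu .\tag{6}$$

**Proof.** Let $x=\bar x+d$ with $0<|d|\le1$. Then $c_i=(a_i\cdot d)(a_i\cdot(x+\bar x))$, so by F2 at least $m/2$ rows have $|c_i|\ge|d|/100$. Therefore
$$2G(x)\cdot d=\sum_i\psi(c_i)\big(c_i+(a_i\cdot d)^2\big)\ge cm\min\{|d|,|d|^2/\mu\}-Cm|d|^2 .$$
This is positive when $|d|$ and $\mu$ are below an absolute constant. The same argument applies near $-\bar x$.

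Outside these two neighbourhoods, $M(x)/m$ is uniformly close to $\bar M(x)$, by Lemma 1 and (4). There, the function $|\bar M(x)x|/|x|$ is continuous for $x\neq0$, tends to $1$ at $0$ and at infinity, and vanishes only on $\kappa\mathbb S$. It depends only on $x\cdot\bar x$ and $|x|$, and not on $n$. This locates the candidates.

By (3), $\bar x^{\mathrm T}M(x)\bar x=-(8\kappa/(\pi p)+o(1))m$. On $W(x)$ we have $(a_i\cdot x)^2\le y_i^2+\mu$. Moreover $\sum_{W(x)}y_i^2=o(1)m$ by (5), F2 and F1. Hence $H(x)\ge0$ gives (6). □

**Lemma 3.** *With probability at least $1-1/n-e^{-n}$ the following hold.*

(a) *For every unit vector $v$, fewer than $n/\sqrt L$ rows satisfy $(a_i\cdot v)^2>2(1+\xi)L$.*

(b) *$\sum_{i\in J}y_i^4\le\xi nL^2$ whenever $|J|\le3n/\sqrt L$.*

**Proof.** Let $j=\lceil n/\sqrt L\rceil$. For $|J|=j$ we have $\mathbb P(\|A_J\|>\sqrt j+\sqrt n+s)\le e^{-s^2/2}$. Take $s^2=2j\log(em/j)+2n$. A union bound gives $\|A_J\|^2<2(1+\xi)jL$ for all such $J$, which proves (a).

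In (b), the rows with $y_i^2\le4L$ contribute at most $48nL^{3/2}$. The sum $\sum_iy_i^4\mathbf 1\{y_i^2>4L\}$ has mean at most $CnL^2/\alpha$ and variance at most $CnL^4/\alpha$. Chebyshev's inequality completes the proof. □

**Theorem 2.** *Theorem 1(a) and the upper bound on $N(\mu)$ in Theorem 1(b) hold, each with failure probability at most $3/(2n)$.*

**Proof.** We work on $\mathcal G$ and the event of Lemma 3. Take a $1/(\alpha L)$-net of the $\xi$-neighbourhood of $\kappa\mathbb S$, with at most $(3\alpha L)^n$ points. Let $x$ be a candidate and $x^\circ$ its nearest net point.

The set $J=\{i:|a_i\cdot(x-x^\circ)|>1/\alpha\}$ satisfies $|J|\le\|A_J\|^2/L^2$. By F1 this forces $|J|<n/L$. We derive two necessary conditions on $x^\circ$ and bound their probabilities.

*Curvature, for $\gamma\ge\varepsilon/10$.* Let $Y=2b(1+C_1\xi)L$, with $C_1$ a large absolute constant. Choose $z\in\mathbb S$ with $x\in\mathrm{span}(\bar x,z)$. A row in $W(x)$ with $y^2>Y$ has $|u|\ge(1-C\xi)|y|/\kappa$. For one of the two unit vectors $v=(\kappa\bar x\pm z)/\sqrt p$ it therefore satisfies
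$$(a\cdot v)^2\ge(1-C\xi)y^2/b>2(1+\xi)L .$$
By Lemma 3, these rows and the rows of $J$ together contribute at most $\xi nL^2=o(1)m\mu$ to (6).

Every other row in $W(x)$ has $|c_i(x^\circ)|\le\mu+C\sqrt L/\alpha\le\mu'$, where $\mu'$ is the least integer power of $1+\xi$ above $(1+\xi)\mu$. Hence
$$\sum_iZ_i\ge\Big(\frac{4\kappa}{\pi p}-o(1)\Big)m\mu',\qquad Z_i=y_i^4\,\mathbf 1\{|c_i(x^\circ)|\le\mu',\ y_i^2\le Y\}.\tag{7}$$

Now fix $x^\circ$ and $\mu'$. Given $y$, the variable $a\cdot x^\circ$ is normal with mean $O(\xi)y$ and standard deviation $\kappa+O(\xi)$. Since $1+\kappa^{-2}=1/b$,
$$\mathsf n(y)\,\mathbb P(|c(x^\circ,a)|\le\mu'\mid y)\le\frac{C\mu'}{|y|}\exp\Big(-\frac{(1-C\xi)y^2}{2b}\Big).\tag{8}$$
Dominated convergence gives
$$\mathbb EZ_i\le2\mu'\Big(\mathbb E\frac{|y|^3\mathsf n(y/\kappa)}{\kappa}+o(1)\Big)=\Big(\frac{4\kappa^3}{\pi p^2}+o(1)\Big)\mu' .$$
Thus (7) requires an excess of $(h/2-o(1))m\mu'$ over the mean.

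Put $\theta=(1-C_2\xi)/(2bY)$, with $C_2$ larger than the constant in the exponent of (8). Since $\theta Z_i\le(1-C_2\xi)y_i^2/(2b)$, (8) gives $\mathbb EZ_i^2e^{\theta Z_i}\le C_\xi\mu'$. Chernoff's inequality bounds the probability of (7) by
$$\exp\big(-\theta(h/2-o(1))m\mu'+C_\xi\theta^2m\mu'\big)\le\alpha^{-(1-o(1))\gamma n/(2\gamma^*)}.\tag{9}$$

*Stationarity, for $\gamma\le3\gamma^*$.* Let $F=\sum_i\mathrm{sgn}(c_i(x^\circ))(a_i\cdot x^\circ)a_i$. If $\psi(c_i(x))\ne\mathrm{sgn}\,c_i(x^\circ)$, then $i\in J\cup W(x)$ or $\big||a_i\cdot x^\circ|-|y_i|\big|\le1/\alpha$. By (5) and F2 there are at most $CnL^3$ such rows. Since $G(x)=0$, F1 gives
$$|F|\le nL^5 .\tag{10}$$

For fixed $x^\circ$, condition on all pairs $(y_i,a_i\cdot x^\circ)$. These determine whether (7) holds. The component of $F$ orthogonal to $\bar x$ and $x^\circ$ is then a centred isotropic Gaussian vector in dimension $n-2$. Its coordinates have variance $\sum_i(a_i\cdot x^\circ)^2$, which is at least $cm$ except with probability $e^{-cm}$. Outside that exception, (10) has conditional probability at most
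$$(CL^5/\sqrt\alpha)^{n-2}\le\alpha^{-(1/2-o(1))n}.$$

*Conclusion.* For $\varepsilon/10\le\gamma\le3\gamma^*$, the expected number of net points satisfying both (7) and (10) is at most
$$\alpha^{(1/2-\gamma/(2\gamma^*)+o(1))n}.$$
For $\gamma<\varepsilon/10$, condition (10) alone gives $\alpha^{(1/2+o(1))n}$. Candidates at distance at least $1/\alpha$ have different net points. Markov's inequality therefore gives the upper bound in (b).

For $\gamma>3\gamma^*$, (9) alone gives an expected number at most $\alpha^{-n/3}$. There are only $O(L/\xi)$ values of $\mu'$, so a union bound excludes candidates for all $\gamma\ge\gamma^*+\varepsilon$ at once.

Finally, take the $\mu_0$ obtained for $\varepsilon=1$. It serves for every $\varepsilon$, because the remaining values $\mu\le(\gamma^*+1)L^2/\alpha$ tend to zero as $\alpha\to\infty$. □

## 4. Existence of spurious minimizers

Assume $m\le e^n$, so that $L\le n$, and let $0<\gamma\le\gamma^*-\varepsilon$. Constants may now depend on $\varepsilon$, and $o(\cdot)$ refers to $\alpha\to\infty$. Put
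$$\delta=\varepsilon/100,\quad\gamma_1=\max\{\gamma,\delta\},\quad\mu_1=\gamma_1L^2/\alpha,\quad R_1=\mu_1L^{-1.01},\quad R_2=\mu_1L^{-0.75}.$$
Let $k_0$ be the least even integer above $(1-\delta)^{-4}\gamma_1n/(2\gamma^*)$. For large $n$,
$$k_0+3\le(1/2-\delta)n,\qquad k_0+3\le\big(\gamma/(2\gamma^*)+\varepsilon/2\big)n.\tag{11}$$

Call the first $m_0=\lceil\alpha^{-\delta/2}m\rceil$ rows *frozen* and the others *fresh*. The frozen rows will supply points at which $k_0$ extreme measurements are fitted exactly. The fresh rows will make many of these points nearly stationary, and will supply curvature in the tangential directions.

**Lemma 4.** *With probability at least $1-e^{-n}$, the frozen rows determine a measure on pairs $(z_0,z)\in\mathbb S^2$ with $|z-z_0|\le1/L$. Its first marginal is $\sigma$ restricted to a set of measure at least $1-L^{-cn}$. Its second marginal $\nu$ has the following properties.*

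(a) *Every ball of radius $\theta\le1$ has $\nu$-measure at most $C^n\theta^{\,n-3-k_0}$.*

(b) *For $\nu$-almost every $z$, at $x=\kappa z$ and for $d_1^2+d_2^2\le R_1^2$,*
$$\sum_{i\text{ frozen}}B(c_i(x),\Delta_i)\ge(1+\delta)hm\,d_1^2-Cm\frac{\log L}{L}|d|^2 .$$

**Proof.** Let $Y=2b(1-\delta)L$ and $\beta=1/L$. Fix $z_0$ and decompose the rows with respect to it. A row has type $\pm$ if
$$\sqrt Y\le y\le\sqrt{Y+1},\qquad|u\cos\beta\mp y/\kappa|\le L^{-2}.$$
Each type has probability at least $cL^{-3}\alpha^{-1+\delta}$. So, except with probability $2e^{-nL}$, there are $k_0/2$ frozen rows of each type. Let $S_0$ consist of the first $k_0/2$ of each.

The matrix $\Omega$ with rows $w_i$, $i\in S_0$, is a $k_0\times(n-2)$ Gaussian matrix. It is independent of the vector $g$ with entries $g_i=\pm y_i/\kappa-u_i\cos\beta$. The least-norm solution of $\Omega v=g$ has squared norm distributed as $|g|^2/\chi^2_{n-1-k_0}$ (Muirhead, 1982, Theorem 3.2.12). Except with probability $L^{-cn}$, this squared norm is at most $L^{-3}$ and $\|\Omega\|^2\le n\log L$.

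For such a $z_0$, take $z$ uniform on the set
$$\{z_0\cos\beta+v:\ v\perp\bar x,z_0,\ \ |v|=\sin\beta,\ \ \Omega v=g\}.$$
This is a sphere of dimension $n-3-k_0$ and radius at least $\beta/2$. On it, $\kappa a_i\cdot z=\pm y_i$ for $i\in S_0$. Markov's inequality bounds the measure of the unsuccessful $z_0$.

A ball of radius $\theta$ has $\nu$-measure at most $(C(\theta+\beta))^{n-2}\min\{1,C\theta/\beta\}^{n-3-k_0}$. This gives (a).

For (b), decompose $d$ with respect to $z$. For $i\in S_0$ we have $c_i(x)=0$ and
$$\Delta_i=P_i+Q_i+(a_i\cdot d)^2,\qquad P_i=\pm2y_i^2(d_1\pm d_2/\kappa),\qquad Q_i=\pm2y_i\,a_i\cdot d_\perp .$$
Here $|P_i|\le CLR_1\le\mu_1$. Since $|z_0\cdot d_\perp|\le|d_\perp|/L$, we have $\sum Q_i^2\le CnL\log L\,|d|^2$. Also $\sum(a_i\cdot d)^2\le CnL|d|^2$.

Using $\phi_\mu\ge\phi_{\mu_1}$ and convexity,
$$B(0,\Delta_i)\ge\frac{P_i^2}{2\mu_1}+\frac{P_iQ_i}{\mu_1}-(a_i\cdot d)^2\ge\frac{(1-\delta)P_i^2}{2\mu_1}-\frac{Q_i^2}{2\delta\mu_1}-(a_i\cdot d)^2 .$$
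The two types occur equally often, so $\sum P_i^2\ge4Y^2k_0d_1^2$. The choice of $k_0$ gives $2(1-\delta)Y^2k_0/\mu_1\ge hm/(1-\delta)$. This proves (b). □

From now on we fix frozen rows that satisfy Lemmas 1 and 4. We write $D$ for the fresh rows, and $G_D,\Phi_D$ for the functions built from all rows. Define
$$V(\eta)=\nu\{z:|G_D(\kappa z)|\le\eta\sqrt{mn}\}.$$

**Lemma 5.** *Let $\eta>0$ be sufficiently small and $\lambda=\log(1/\eta)$. If $n$ and $\alpha$ are large in terms of $\eta$, then $V(\eta)\ge(\eta/\lambda^2)^n$ with probability at least $1-e^{-c_\eta n}$.*

**Proof.** Let $A$ be the matrix of fresh rows. Define
$$\chi(y,u)=u\,\mathrm{sgn}(\kappa^2u^2-y^2),\qquad X(z)=\sum_{i\text{ fresh}}\chi(y_i,u_i)a_i .$$
By (3), $\mathbb EX(z)=0$. Put $\omega=\eta/\lambda$, $v=\frac12(\omega/2)^n$ and $T=\eta\sqrt{mn}/5$.

*Second moment.* We first show that for every $\beta>0$, if $n$ and $\alpha$ are large,
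$$\mathbb P\big(\sigma\{|X|\le T\}\ge v\big)\ge e^{-\beta n}.\tag{12}$$
The component of $X(z)$ orthogonal to $\bar x,z$ equals $|Az|\,g(z)$, where $g(z)$ is standard Gaussian and independent of the $(y_i,u_i)$. Let $E_z$ be the event that $|Az|^2\le2m$ and that the remaining component has norm at most $\omega\sqrt{mn}$. By Chebyshev's inequality, $\mathbb P(E_z)\ge1/2$. Put
$$Z=\int\mathbf 1_{E_z}\,e^{-|g(z)|^2/(2\omega^2)}\,d\sigma(z).$$
Then $\mathbb EZ\ge\frac12(1+\omega^{-2})^{-(n-2)/2}\ge4v$.

Take $z,z'$ with $z\cdot z'=q$. Let $\varrho$ be the cosine of the angle between the vectors $(\chi(y_i,u_i))_i$ and $(\chi(y_i,u_i'))_i$. Given the $(y_i,u_i,u_i')$, the components of $g(z),g(z')$ orthogonal to $\bar x,z,z'$ form $n-3$ independent normal pairs with correlation $\varrho$. Hence, with $z,z'$ independent and uniform,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le4(1+\omega^{-2})\,\mathbb E\Big(1-\frac{\varrho^2}{(1+\omega^2)^2}\Big)^{-(n-3)/2}.$$

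The function $\chi$ is odd in $u$ and has $L^2$ norm one. Its Hermite expansion in $u$ gives $|\mathbb E\chi(y,u)\chi(y,u')|\le|q|$. So for any fixed $\epsilon_1\le\omega^2/2$, Bernstein's inequality gives $|\varrho|\le|q|+\epsilon_1$, except with probability $Ce^{-c\epsilon_1^2m}$. The exception contributes at most $C(2/\omega)^ne^{-c\epsilon_1^2m}\le1$ to the last expectation.

Otherwise $\varrho^2\le(1+\omega^2)(q^2+\epsilon_1^2/\omega^2)$, and so
$$1-\varrho^2/(1+\omega^2)^2\ge(1-q^2)(1-\epsilon_1^2/\omega^2).$$
The density of $q$ is at most $\sqrt n\,(1-q^2)^{(n-4)/2}$. Thus this case contributes at most $\pi\sqrt n\,(1-\epsilon_1^2/\omega^2)^{-n/2}$.

Taking $\epsilon_1$ small, the Paley–Zygmund inequality gives $\mathbb P(Z\ge2v)\ge e^{-\beta n}$. The integrand of $Z$ is at most one. It exceeds $v$ only where $|X|\le4\omega\sqrt{mn\log(2/\omega)}\le T$. This proves (12).

*Amplification.* Given $\zeta>0$, choose a Lipschitz function $\tilde\chi$, odd in $u$, with
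$$|\tilde\chi|\le2|u|,\qquad\mathbb E\tilde\chi u=0,\qquad\|\chi-\tilde\chi\|_4\le\zeta .$$
To obtain it, smooth the sign, cut off at infinity, and subtract a small multiple of $u$. Let $\tilde X$ be the corresponding sum.

The summands of $X-\tilde X$ are centred. By Cauchy–Schwarz, their one-dimensional marginals have $j$th absolute moments at most $\zeta C^jj!$ for $j\ge2$. Bernstein's inequality and a net give, for small $\zeta$ and large $\alpha$,
$$\mathbb P(|X(z)-\tilde X(z)|>T)\le2\cdot5^ne^{-cn\min\{\eta^2/\zeta,\ \eta\sqrt\alpha\}}\le ve^{-2n}.\tag{13}$$

Let $\mathcal E$ be the set of matrices with $\|A\|\le2\sqrt m$ and $\sigma\{|\tilde X|\le2T\}\ge3v/4$. By (12), (13) and Markov's inequality, $\mathbb P(\mathcal E)\ge e^{-2\beta n}$ for small $\beta$. By Gaussian concentration, $A$ is within Frobenius distance $4\sqrt{\beta n}$ of $\mathcal E$, except with probability $e^{-2\beta n}$.

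On matrices of norm at most $2\sqrt m$, the map $A\mapsto\tilde X(z)$ is $C_\zeta\sqrt m$-Lipschitz. Choosing $\beta$ small in terms of $\zeta$ and $\eta$, we obtain $\sigma\{|\tilde X|\le3T\}\ge3v/4$ with probability at least $1-e^{-c_\eta n}$.

*Passage to $\nu$.* Let $|z-z_0|\le1/L$. The fresh part of $G(\kappa z)/\kappa$ differs from $\tilde X(z_0)$ by a sum of terms $(\psi(c)u-\tilde\chi(y,a\cdot z_0))a$. For large $\alpha$ their scalar coefficients have $L^4$ norm at most $2\zeta$. The mean of the sum is $O(m\alpha^{-2/3})=o(T)$, by (4) and (5). So the bound (13) applies to this difference too.

By Markov's inequality, with probability at least $1-4e^{-2n}$ the difference exceeds $T$ only on pairs of total measure at most $v/4$. The frozen part of $G(\kappa z)$ is uniformly $O(\sqrt{m_0n}L^2+m_0\alpha^{-2/3})=o(T)$, by Lemma 1. Hence $V(\eta)\ge v/2-L^{-cn}\ge(\eta/\lambda^2)^n$. □

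To reach finer scales we modify the data in a way that matters at one point and is barely visible elsewhere. Fix $z$ and a small $r\ge\mu_1$. Put $s=|y|-\kappa|u|$, so that
$$c(\kappa z,a)=-s(\kappa|u|+|y|).$$
Let $a^\circ$ be the row obtained from $a$ by setting $s=0$ and keeping $u$, $w$ and $\mathrm{sgn}\,y$. The *strip* is the set $\{1\le|u|\le2,\ |s|\le r\}$. It has probability of order $r$. Within the strip, given $a^\circ$, the variable $s$ has density $(1+O(r))/(2r)$.

A *move of width $\tau$* is a random change of $s$ alone, within $[-r,r]$. We require that the new row have density at most $Cr/\tau$ relative to the Gaussian law conditioned on the strip. An *exchange* chooses a uniformly random set $S$ of $k$ fresh rows in the strip and moves them independently. If there are fewer than $k$ such rows, it does nothing. The resulting data are denoted by $D'$.

**Lemma 6.** *Let $n\le t\le k\le c_1mr$, with $c_1$ a small constant, and let $r\le\theta\le1$. Outside an event of probability $Ce^{-t}$, determined by the rows in the strip and the randomness of the exchange, the following hold.*

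(a) *The strip contains at least $k$ fresh rows. The density of the law of $D'$ relative to that of $D$, evaluated at $D'$, is at most $e^\Gamma$, where*
$$\Gamma=Ck\big(\sqrt{t/(m\tau)}+k/(m\tau)\big).$$

(b) *For all $x$ with $|x|\le1$ and distance at least $\theta$ from $\mathrm{span}(\bar x,z)$,*
$$|G_{D'}(x)-G_D(x)|\le Ck\sqrt{r/\theta}+Ct\log^2(ek/t).$$

**Proof.** The strip contains $K\ge cmr\geq k$ fresh rows, except with probability $e^{-t}$. Let $\varrho\le Q=Cr/\tau$ be the density of a moved row. The density in (a) is the average of $\prod_{i\in I}\varrho(a_i')$ over all $k$-subsets $I$ of these $K$ rows. By Maclaurin's inequality it is at most $(K^{-1}\sum\varrho(a_i'))^k$. By Bernstein's inequality, except with probability $e^{-t}$,
$$\sum\varrho(a_i')\le\sum\varrho(a_i)+kQ\le K+\sqrt{2KQt}+Q(t+k).$$
This proves (a).

For (b), note that $|a_i'-a_i|\le2r$ and that both rows have $|y|\ge0.4$. So $\psi(c(x,a_i))$ changes only if $\big||a_i\cdot x|-|y_i|\big|\le7r$. Given $(y_i,u_i)$, the variable $a_i\cdot x$ is normal with variance at least $\theta^2$. This event therefore has probability at most $Cr/\theta$.

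Apply F2 to the $k$ chosen rows. Uniformly in $x$, the set $J$ of affected rows has size at most $Ckr/\theta+Ct\log(ek/t)$. The change in $G(x)$ is at most
$$2\|A_J\|^2+2r\sqrt k\,(\|A_S\|+\|A'_S\|).$$
Now apply F1. □

Call a fresh row *spare* if $|u|\le1\le|y|$. The spare rows have $\psi(c)=-1$ and lie outside the strip. Call an event *admissible* if it does not depend on the components $w_i$ of the spare rows.

The next lemma passes from the modified data back to the original data. Let $\mathcal P(D)$ and $\mathcal P^*(D)$ be subsets of $\mathbb S$ that depend measurably on the data.

**Lemma 7.** *Let $\eta'\ge1/\alpha$. Cover the ball of radius $\eta\sqrt{mn}$ about $0$ by $J$ balls of radius $\eta'\sqrt{mn}$. Suppose that for $\nu$-almost every $z$ and each of these balls there are an exchange and an admissible exceptional event of probability at most $Ce^{-t}$ with the following property. Whenever $\mathcal G$ holds, $G_D(\kappa z)$ lies in the ball, and the exception does not occur:*

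- *Lemma 6(a) holds and $z\in\mathcal P(D')$;*
- *every $z'\in\mathcal P(D')$ with $|z'\pm z|\ge10\theta$ for both signs belongs to $\mathcal P^*(D)$.*

*Then, for $v>0$ and $v'\ge(C\theta^{1/2+\delta})^n$,*
$$\mathbb P\big(\mathcal G,\ V(\eta)\ge v,\ \nu(\mathcal P^*(D))<v'\big)\le\frac Jv\Big(2e^\Gamma v'+(C\eta')^ne^{-t}+e^{-cm}\Big).$$

**Proof.** Fix $z$ and one ball. Condition on everything except the $w_i$ of the spare rows. The component of $G_D(\kappa z)$ orthogonal to $\bar x,z$ is then Gaussian and isotropic. Its coordinates have variance at least $cm$, except with probability $e^{-cm}$. So the probability that $G_D(\kappa z)$ lies in the ball and the exception occurs is at most
$$(C\eta')^{n-2}Ce^{-t}+e^{-cm}.$$
Since $\eta'^{-2}\le e^{2n}$, we may replace the exponent $n-2$ by $n$.

Suppose instead that $\mathcal G$ holds, the gradient lies in the ball, there is no exception, and $\nu(\mathcal P^*(D))<v'$. By Lemma 4(a) and (11), the two balls of radius $10\theta$ about $\pm z$ have total measure at most $v'$. Hence $z\in\mathcal P(D')$ and $\nu(\mathcal P(D'))<2v'$. By Lemma 6(a), this case has probability at most
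$$e^\Gamma\,\mathbb P\big(z\in\mathcal P(D),\ \nu(\mathcal P(D))<2v'\big).$$
The $\nu$-integral over $z$ of the last probability is at most $2v'$.

Sum over the balls and integrate over $z$. This bounds the expectation of $V(\eta)$ on the event $\mathcal G\cap\{\nu(\mathcal P^*(D))<v'\}$. Markov's inequality finishes the proof. □

If $|z'\pm z|\ge10\theta$ for both signs, then Lemma 6(b) applies throughout the ball of radius $\theta$ about $\kappa z'$. In both applications of Lemma 7 we take
$$r=\eta^{2-\delta},\qquad\theta=\eta^{2-2\delta}.\tag{14}$$
Then $\theta^{1/2+\delta}\le\eta^{1+\delta/2}$. This is where the condition $k_0<n/2$, that is $\gamma<\gamma^*$, is needed.

**Lemma 8.** *There is a deterministic $\eta$ with $\alpha^{-1/2}\le\eta\le CL^{0.02}\alpha^{-1/2}$ such that, except with probability $e^{-cn}$, on $\mathcal G$ we have $V(\eta)\ge\eta^nL^{-Cn}$.*

**Proof.** For a given $\eta$ put
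$$\lambda=\log(1/\eta),\quad T=\eta\sqrt{mn},\quad t=n\lambda^{0.02},\quad\rho=\max\{\eta^{\delta/8},(t/T)^{1/3}\}.$$
Suppose that $\eta$ is small and $T\ge C_3t$, with $C_3$ a large constant. In particular $\eta\ge\alpha^{-1/2}$. We claim that, for a constant $C_4$ and $0\le\ell\le t-C_4n$,
$$\mathbb P\big(\mathcal G,\ V(\eta)\ge\eta^ne^{-\ell},\ V(\rho\eta)<(\rho\eta)^ne^{-\ell-C_4n}\big)\le e^{-n}.\tag{15}$$

Take $\eta'=\rho\eta/3$, $J\le(7/\rho)^n$ and $k=\lceil9T\rceil$. By (14),
$$k/(mr)\le C\eta^\delta,\qquad\mu_1/r\le\eta^{\delta/2}.$$
Let $g$, with $|g|\le T$, be the centre of one of the balls.

Under the law conditioned on the strip, consider the convex compact set of vectors $\mathbb E[\vartheta(a^\circ)ua^\circ]$ with $|\vartheta|\le1$. By symmetry and Jensen's inequality, its support function satisfies
$$\mathbb E|u||a^\circ\cdot d|\ge\max\{\kappa|d_1|,\ |d_2|,\ \sqrt{2/\pi}\,|d_\perp|\}\ge\kappa|d|/\sqrt3 .$$
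Since $9\kappa^2>\sqrt3$, we can choose $\vartheta$ with $\kappa k\,\mathbb E[\vartheta ua^\circ]=-g$.

The move makes $s$ uniform on $[-r,0]$ with probability $(1+\vartheta)/2$, and uniform on $[0,r]$ otherwise. It has width $r$, so
$$\Gamma\le C(\eta^{\delta/2}\sqrt{nt}+\eta^\delta n)\le n.$$
The change in $G(\kappa z)$ is a sum of $k$ independent sub-Gaussian vectors, with total mean $-g+O(k(r+\mu_1/r))$. Outside an admissible event of probability $e^{-t}$, it is within $C(T\eta^{\delta/2}+\sqrt{Tt})\le\rho T/3$ of $-g$. The bound in Lemma 6(b) is also at most $\rho T/3$.

So Lemma 7 applies with
$$\mathcal P=\{z:|G(\kappa z)|\le2\rho T/3\},\qquad\mathcal P^*=\{z:|G(\kappa z)|\le\rho T\},$$
and $v'=(\rho\eta)^ne^{-\ell-C_4n}$. The condition on $v'$ holds because $v'\ge\eta^{(1+\delta/4)n}$. This proves (15).

Start from a small constant $\eta_0$, and put $\eta_{j+1}=\rho_j\eta_j$ until $T_j<C_3t_j$. We have $T_{j+1}\ge t_j\ge n$, so $\eta_j\ge\alpha^{-1/2}$ throughout. Each step is of one of two kinds:

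- It multiplies $\lambda$ by $1+\delta/8$.
- It starts with $1\le\log(T/t)\le\lambda$ and multiplies $\log(T/t)$ by at most $2/3$.

Since $\log(T/t)$ always decreases, $j\le C\log\lambda_j$. By Lemma 5 we may start with $\ell_0=2n\log\lambda_0$. Then $\ell_j=\ell_0+C_4nj\le Cn\log\lambda_j$. This is at most $t_j-C_4n$ if $\eta_0$ is small enough.

Thus (15) applies at each step. There are at most $C\log L\le C\log n$ steps, and the last $\eta_j$ has the required properties. □

It remains to turn nearly stationary points into local minimizers.

**Theorem 3.** *Under the assumptions of Theorem 1(b), with probability at least $1-e^{-cn}$,*
$$N(\mu)\ge\alpha^{(1/2-\gamma/(2\gamma^*)-\varepsilon)n}.$$

**Proof.** Take $\eta$ from Lemma 8 and $r,\theta$ from (14). Put
$$t=nL^{0.02},\quad k=\lceil nL^{1.1}\rceil,\quad\hat\mu=\max\{\mu,R_2\},\quad E=kR_2^2/\mu_1 .$$
With $U=m\mu_1^2$ we have
$$E\asymp UL^{-2.4},\quad tR_2\asymp UL^{-2.73},\quad mR_1^2=UL^{-2.02},\quad mR_2^2=UL^{-1.5}.\tag{16}$$
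Let
$$\mathcal C_z=\{d:d_1^2+d_2^2\le R_1^2,\ |d_\perp|\le R_2\}.$$
Let $\mathcal P(D)$ be the set of $z$ for which $\Phi_D(\kappa z+d)-\Phi_D(\kappa z)\ge c_2E$ on the boundary of $\mathcal C_z$, where $c_2$ is a small constant. Define $\mathcal P^*(D)$ by requiring only that this difference be positive on the boundary.

We apply Lemma 7 with $J=1$ and $\eta'=\eta$. The move keeps the sign of $c=c(\kappa z,a)$ and makes $|c|$ uniform on $[\mu,\mu+R_2]$. It has width $R_2$, so $\Gamma\le CnL^{0.95}$.

The bound in Lemma 6(b) is $O(t\log^2L)$, and $tR_2\log^2L=o(E)$. Integrating along segments gives the second hypothesis of Lemma 7. We must show that $|G_D(\kappa z)|\le\eta\sqrt{mn}\le Ct$ implies $z\in\mathcal P(D')$. For this we estimate the terms of (1) for $D'$, at $x=\kappa z$ and $d\in\mathcal C_z$. All exceptional events below are admissible and have probability at most $Ce^{-t}$.

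*The first two terms.* We have $k\mu_1/r\le t$. So, outside an exceptional event, at most $Ct$ of the chosen rows had $|c|\le2\mu_1$ before the move. By F1 for the chosen rows, these form a matrix of squared norm at most $Ct\log L$. For all other rows, $\psi(c)$ is unchanged. Hence $|G_{D'}(x)|\le Ct\log L$, and the first term of (1) is $o(E)$.

By Lemma 1, (4) and $\|M_{D'}-M_D\|\le Ck$, the second term is $m\,d^{\mathrm T}\bar M(x)d+o(E)$.

*Linearization.* Let $\mathcal W$ be the set of fresh rows of $D$ with $|c_i|\le2\mu_1$ and $|u_i|\ge\alpha^{-1/4}$. On $\mathcal G$,
$$|\mathcal W|\le CnL^3,\qquad\|A_{\mathcal W}\|^2\le CnL^4.$$
In the sum in (1) we keep only the frozen rows, the rows in $\mathcal W\setminus S$, and the moved rows. For the last two groups we replace $\Delta_i$ by $\Delta_i^\circ=2\kappa u_i(a_i^\circ\cdot d)$. Since
$$|\Delta_i-\Delta_i^\circ|\le(a_i\cdot d)^2+2|c_i||d|,$$
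the total error is $o(E)$. Adding back the original terms of the rows in $\mathcal W\cap S$ costs at most $CtR_2\log L=o(E)$.

The resulting sums are $CnL^4$-Lipschitz in $d$. It therefore suffices to bound them on $R_2L^{-10}$-nets of the two parts of the boundary of $\mathcal C_z$. These nets have at most $e^t$ points in total.

*The rows in $\mathcal W$.* Fix $d$ and let $X_i=B(c_i,\Delta_i^\circ)\mathbf 1\{i\in\mathcal W\}$. Given $a_i^\circ$ with $|u_i|\ge\alpha^{-1/4}$, the residual $c_i$ has density
$$(1+O(\alpha^{-1/3}))\,\frac{\mathsf n(\kappa u_i)}{\kappa|u_i|}$$
on $[-2\mu_1,2\mu_1]$. We use (2) when $|\Delta_i^\circ|\le\mu_1$. By Markov's inequality, the other values cost at most $CR_2^2(R_2/\mu_1)^4$. Thus
$$\mathbb EX_i\ge4\kappa\,\mathbb E\big[|u|\mathsf n(\kappa u)(a^\circ\cdot d)^2\big]-CR_2^2L^{-3},\qquad\mathbb EX_i^2\le CR_2^4/\hat\mu .$$
We have $\mathbb E|u|\mathsf n(\kappa u)=1/(\pi p)$ and $\mathbb E|u|^3\mathsf n(\kappa u)=2/(\pi p^2)$. Together with (3), this gives
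$$4\kappa\,\mathbb E\big[|u|\mathsf n(\kappa u)(a^\circ\cdot d)^2\big]+d^{\mathrm T}\bar M(x)d=h(d_2^2-d_1^2).$$

The $X_i$ are independent and non-negative. So, except with probability $e^{-2t}$, their sum falls below its mean by at most $CF$, where $F=R_2^2\sqrt{tm/\hat\mu}$. The bounds $R_2\le\hat\mu\le\mu_1$ give
$$F\le CUL^{-2.115}=o(mR_1^2),\qquad F\le CL^{-0.09}\,kR_2^2/\hat\mu .\tag{17}$$

*The moved rows.* Suppose $|d_\perp|=R_2$. Given the new values of $y_i$ and $u_i$, the variable $\Delta_i^\circ$ is normal with mean $O(R_1)$ and standard deviation at least $2\kappa R_2$. With probability bounded below, it has modulus at least $2R_2$ and sign opposite to the new residual $c_i'$. In that case
$$B(c_i',\Delta_i^\circ)\ge\int_0^{R_2}\min\{s/\mu,2\}\,ds\ge R_2^2/(2\hat\mu).$$
So the moved rows contribute at least $ckR_2^2/\hat\mu$, except with probability $e^{-ck}\le e^{-2t}$.

*Conclusion.* Add the contribution of the frozen rows from Lemma 4(b). Its error term is $o(E)$ by (16), and so is $m_0R_2^2$. On the boundary of $\mathcal C_z$ we obtain
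$$\Phi_{D'}(x+d)-\Phi_{D'}(x)\ge\delta hm(d_1^2+d_2^2)+c\,\frac{kR_2^2}{\hat\mu}\mathbf 1\{|d_\perp|=R_2\}-CF-o(E).$$
By (16) and (17), this is at least $c_2E$ on both parts of the boundary. Hence $z\in\mathcal P(D')$.

Now apply Lemma 7 with $v=\eta^nL^{-Cn}$ and $v'=ve^{-\Gamma-2n}$. The condition on $v'$ holds because $\Gamma=o(nL)$. Together with Lemma 8, this gives, with probability at least $1-e^{-cn}$,
$$\nu(\mathcal P^*(D))\ge\alpha^{-(1/2+o(1))n}.$$

For $z\in\mathcal P^*(D)$, the minimum of $\Phi_D$ over $\kappa z+\mathcal C_z$ is attained in the interior. So there is a spurious minimizer within $2R_2$ of $\kappa z$. Take a maximal $1/\alpha$-separated family of spurious minimizers. The balls of radius $L^2/\alpha$ about its members cover $\kappa\mathcal P^*(D)$. By Lemma 4(a),
$$N(\mu)\ge\alpha^{-(1/2+o(1))n}\,C^{-n}(\alpha/L^2)^{\,n-3-k_0}.$$
The theorem follows from (11). □

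Theorems 2 and 3 together prove Theorem 1.

## References

Achlioptas, D., Coja-Oghlan, A., 2008. Algorithmic barriers from phase transitions. In: Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, pp. 793–802.

Asgari, K., Montanari, A., Saeed, B., 2025. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: A survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press, Oxford.

Davis, D., Drusvyatskiy, D., Paquette, C., 2020. The nonsmooth landscape of phase retrieval. IMA Journal of Numerical Analysis 40, 2652–2695.

Duchi, J.C., Ruan, F., 2019. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. Information and Inference 8, 471–529.

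Frieze, A.M., 1990. On the independence number of random graphs. Discrete Mathematics 81, 171–175.

Goldberg, P.W., Jerrum, M.R., 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 131–148.

Maillard, A., Ben Arous, G., Biroli, G., 2020. Landscape complexity for the empirical risk of generalized linear models. arXiv:1912.02143.

Maillard, A., Bonnaire, T., Biroli, G., 2026. Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval. arXiv:2602.17779.

Mossel, E., Niles-Weed, J., Sun, N., Zadik, I., 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

Muirhead, R.J., 1982. Aspects of Multivariate Statistical Theory. Wiley, New York.

Pınar, M.Ç., Hartmann, W.M., 2006. Huber approximation for the non-linear $\ell_1$ problem. European Journal of Operational Research 169, 1096–1107.

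Sun, J., Qu, Q., Wright, J., 2018. A geometric analysis of phase retrieval. Foundations of Computational Mathematics 18, 1131–1198.

Tishler, A., Zang, I., 1982. An absolute deviations curve fitting algorithm for nonlinear models. In: Zanakis, S.H., Rustagi, J.S. (Eds.), Optimization in Statistics. North Holland, Amsterdam.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.

Wang, P., Díaz, M., Jiang, L., 2026. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

Yang, Z., 1995. An algorithm for nonlinear $L_1$ curve-fitting based on the smooth approximation. Computational Statistics & Data Analysis 19, 45–52.

Zheng, Z., Xue, L., 2024. Smoothed robust phase retrieval. arXiv:2409.01570.
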